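\documentclass{article}
\usepackage[centering,total={410pt,610pt}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On the worst-case linear convergence factors of the relaxed proximal point algorithm for convex minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The relaxed \emph{proximal point algorithm} (PPA) converges linearly when the inverse of the underlying operator is Lipschitz continuous at the origin, and Gu and Yang determined its optimal convergence factor for maximal monotone operators. For most parameters their worst case is a rotation, which is not a subdifferential. In this paper, we find the optimal one-step factor for convex minimization, for every Lipschitz modulus $a$, proximal parameter $c$ and relaxation factor $\gamma\in(0,2)$. In particular, for $\gamma=1$ and $c\ge a$, Rockafellar's factor $a^2/(a^2+c^2)$ for the squared distance improves to $a^2/(a^2+2\kappa ac+c^2)$, where the universal constant $\kappa\approx0.565$ is defined by a differential equation and cannot be increased. Unlike in the monotone case, the worst step cannot in general be repeated forever. We show that the worst asymptotic factor is $1-\sqrt2\,\gamma c/a+O(c^2/a^2)$ as $c/a\to0$. It thus lies strictly between the one-step factor and the factor for quadratic functions.
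\end{abstract}

\section{Introduction}

The \emph{proximal point algorithm} (PPA) goes back to Martinet \cite{Mar70} and Rockafellar \cite{Roc76a}. Its theory is usually developed for maximal monotone operators, but in many applications the operator is the subdifferential of a convex function. The method of multipliers, which is PPA applied to a dual function \cite{Roc76b}, is the leading example. We review here only the work on convergence factors that bears directly on our question.

Rockafellar \cite{Roc76a} proved that PPA converges linearly if the inverse operator is Lipschitz continuous at the origin. Tao and Yuan \cite{TY18} extended this result to the relaxed PPA studied in \cite{EB92}, with a factor that is tight for $\gamma\in[1,2)$. Gu and Yang \cite{GY19} then found the tight factor for all $\gamma\in(0,2)$. Their answer has two regimes. In one the worst case is a scalar quadratic function. In the other, which includes all $\gamma\ge1$, it is a rotation of the plane. Both examples attain the bound at every iteration, so the one-step factor is also the asymptotic one.

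A rotation cannot arise in a minimization problem, and better estimates are indeed available for convex functions. There, the Lipschitz condition implies quadratic growth, with a sharp constant \cite{CM08,DMN14}. Linear rates for PPA based on quadratic growth and related conditions can be found in \cite{BDNP15,LDZ23,Zha20}. Tight sublinear rates, which need no regularity, are given in \cite{GY23,THG17}. To our knowledge, however, the following question has not been considered. \emph{What are the worst-case factors of the relaxed PPA under Rockafellar's condition when the operator is a subdifferential?}

\subsection{Contributions}
Let $t=a/c$ be the ratio of the Lipschitz modulus to the proximal parameter. All factors refer to the squared distance to the solution.

First, we determine exactly which pairs of a point and a subgradient are compatible with Rockafellar's condition. They are delimited by the solution of a planar differential equation. This yields the optimal one-step factor $\varrho(t,\gamma)$ for all $t>0$ and $\gamma\in(0,2)$ (Theorem \ref{thm:one} and Example \ref{ex:one}). The relaxation factor minimizing it is always larger than $1$, whereas it equals $1$ for monotone operators.

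Second, we prove that the worst asymptotic factor $\varrho_\infty(t,\gamma)$ satisfies
\begin{equation}\label{sandwich}
\max\Bigl\{(\gamma-1)^2,\,1-\frac{\sqrt2\,\gamma}{t}\Bigr\}
\le\varrho_\infty(t,\gamma)\le
\max\Bigl\{(\gamma-1)^2,\,1-\frac{\sqrt2\,\gamma}{t+4}\Bigr\}
\end{equation}
(Theorem \ref{thm:asym} and Example \ref{ex:large}). This determines $1-\varrho_\infty$ to within a factor $1+4/t$, uniformly in $\gamma$. At the other extreme, for $\gamma=1$ and $t\to0$, the constant $\kappa$ of the one-step bound is sharp for the asymptotic factor as well (Example \ref{ex:small}).

\subsection{Notation and organization}
Throughout, $f:\R^n\to(-\infty,+\infty]$ is closed, proper and convex, $\partial f$ is its subdifferential, and $J_{c\partial f}:=(I+c\partial f)^{-1}$. Norms and inner products are Euclidean.

Section \ref{sc:ppa} states the assumptions and the known bounds. Sections \ref{sc:one} and \ref{sc:asym} bound the one-step and the asymptotic factor from above. Section \ref{sc:sharp} gives the worst-case examples, and Section \ref{sc:end} concludes.

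\section{Relaxed PPA for convex minimization}\label{sc:ppa}
Given $\gamma\in(0,2)$, parameters $c_k>0$ and $z^0\in\R^n$, the relaxed PPA for minimizing $f$ is
\begin{equation}\label{ppa}
\tilde z^k:=J_{c_k\partial f}(z^k),\qquad z^{k+1}:=(1-\gamma)z^k+\gamma\tilde z^k,\qquad k=0,1,2,\ldots
\end{equation}
We write $g_k:=(z^k-\tilde z^k)/c_k\in\partial f(\tilde z^k)$, and work under the hypotheses of \cite{GY19,Roc76a,TY18}.

\begin{assumption}\label{as:lip}
The function $f$ has a unique minimizer $z^*$, and there are $a,\tau>0$ such that $\|z-z^*\|\le a\|w\|$ whenever $w\in\partial f(z)$ and $\|w\|\le\tau$.
\end{assumption}

\begin{assumption}\label{as:k}
The index $k$ satisfies $\|g_k\|\le\tau$.
\end{assumption}

\begin{remark}\label{rem}
If $\inf_kc_k>0$, then $z^k\to z^*$ by \cite[Theorem 3]{EB92}. Hence $\tilde z^k\to z^*$, $g_k\to0$, and Assumption \ref{as:k} holds for all large $k$. Replacing $f$ by $af$ and $c_k$ by $c_k/a$ leaves the iterates unchanged, so we may take $a=1$ when convenient.
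\end{remark}

Put $u^k:=z^k-z^*$ and $t:=a/c_k$. Under these assumptions, and for any maximal monotone operator in place of $\partial f$, \cite[Theorem 3.1]{GY19} gives $\|u^{k+1}\|^2\le\varrho^{\rm GY}\|u^k\|^2$ with
\begin{equation}\label{GY}
\varrho^{\rm GY}:=\max\Bigl\{1-\frac{\gamma(2-\gamma)}{t^2+1},\ \Bigl(1-\frac{\gamma}{t+1}\Bigr)^2\Bigr\}.
\end{equation}
For a subdifferential more is known. By \cite[Corollary 3.5]{DMN14}, for each $\alpha\in(0,1/a)$ and all $z$ near $z^*$,
\begin{equation}\label{QG}
\ip{w}{z-z^*}\ge f(z)-f(z^*)\ge\frac\alpha2\|z-z^*\|^2\qquad\text{for } w\in\partial f(z).
\end{equation}
For $\gamma=1$, combining \eqref{QG} with Assumption \ref{as:lip} gives factors arbitrarily close to $t^2/(t^2+t+1)$. An estimate of this mixed type appears in \cite[Proposition 3.5]{BDNP15}. The range of $\alpha$ in \eqref{QG} cannot be extended beyond $1/a$, but we will see that the resulting factor is not optimal for any $t$.

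\section{One-step convergence factor}\label{sc:one}
For $\delta\in[0,1)$, consider the initial value problem
\begin{equation}\label{ode}
x'=r,\qquad y'=\sqrt{1-r^2},\qquad r:=\sqrt{x^2+y^2},\qquad (x(0),y(0))=(\delta,0).
\end{equation}
The right-hand side is locally Lipschitz in the open unit disc. The solution has unit speed and $x'+y'\ge1$, so it reaches the unit circle at a finite time $L_\delta$. It is $C^1$ on $[0,L_\delta]$, and $x,y,r$ are strictly increasing. We put $\kappa_\delta:=x(L_\delta)$. Except in Example \ref{ex:small}, we take $\delta=0$. We write $L:=L_0$, and define a constant $\kappa$ and a function $\Phi$ on $[0,1]$ by
\[
\kappa:=\kappa_0,\qquad \Phi\bigl(r(s)^2\bigr):=x(s)\quad(0\le s\le L).
\]
Thus $\Phi(0)=0$ and $\Phi(1)=\kappa$. Numerical integration gives $\kappa\approx0.565$. This value is not used in any proof.

\begin{lemma}\label{lem:phi}
The function $\Phi$ is $C^1$ on $[0,1]$, with $\Phi''>0$ on $(0,1)$ and $\Phi'(r^2)=1/(2r')$. Moreover, $\Phi'(0)=1/2$, $\Phi'(1)=1/(2\kappa)$ and $1/2<\kappa<1/\sqrt2$.
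\end{lemma}
\begin{proof}
On $(0,L)$ write $r=\sin\theta$ and $(x,y)=r(\sin\phi,\cos\phi)$, with $\theta,\phi\in(0,\pi/2)$. Then $(x',y')=(\sin\theta,\cos\theta)$, so $r'=\cos(\theta-\phi)$ and $r\phi'=\sin(\theta-\phi)$. Hence
\[
(\theta-\phi)'=\frac{\cos(\theta-\phi)}{\cos\theta}-\frac{\sin(\theta-\phi)}{\sin\theta}=\frac{\sin\phi}{\sin\theta\cos\theta}>0 .
\]
Both angles tend to $0$ as $s\to0$, while $\theta\to\pi/2$ and $\sin\phi\to\kappa$ as $s\to L$. Therefore $r''<0$ on $(0,L)$, and $r'$ decreases from $1$ to $\kappa$. Differentiating $\Phi(r^2)=x$ gives $\Phi'(r^2)=1/(2r')$, which proves the claims on $\Phi$. Finally, strict convexity gives $\Phi'(0)<\Phi(1)-\Phi(0)<\Phi'(1)$, that is, $1/2<\kappa<1/(2\kappa)$.
\end{proof}

For a unit vector $e\in\R^n$, let
\[
K_e:=\{p\in\R^n:\ \|p\|\le1,\ \ip ep\ge\Phi(\|p\|^2)\}.
\]
Since $\Phi$ is convex and increasing, $K_e$ is a compact convex set containing $0$. The next lemma takes the place of the monotonicity inequality used in \cite{GY19}.

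\begin{lemma}\label{lem:key}
Let Assumption \ref{as:lip} hold, and let $w\in\partial f(z)$ with $0<\|w\|\le\tau$. Put $e:=w/\|w\|$ and $p:=(z-z^*)/(a\|w\|)$. Then $p\in K_e$.
\end{lemma}
\begin{proof}
Let $B$ be the closed unit ball, so that $p\in B$. Define
\[
F(v):=\frac{f(z^*+a\|w\|v)-f(z)}{a\|w\|^2}+\ip ep .
\]
The unique minimizer of $F$ is $0$, and $F\ge\ip e\cdot$ with equality at $p$. Moreover,
\begin{equation}\label{ebF}
\|g\|\ge\|v\|\qquad\text{whenever } v\in B \text{ and } g\in\partial F(v).
\end{equation}
This follows from Assumption \ref{as:lip} if $\|g\|\le1$, and is trivial otherwise.

We first describe the projection $\Pi$ onto $K_e$. Let $v\in B\setminus K_e$ and $H(\cdot):=\Phi(\|\cdot\|^2)-\ip e\cdot$. Since $0\in K_e$, we have $\|\Pi v\|^2+\|v-\Pi v\|^2\le\|v\|^2$. Thus $r:=\|\Pi v\|<\|v\|\le1$, and consequently $H(\Pi v)=0$. If $r=0$, then $\nabla H(\Pi v)=-e$. If $r>0$, then $\Pi v=xe+ye^\perp$, where $(x,y)$ lies on the curve \eqref{ode} and $e^\perp$ is a unit vector orthogonal to $e$. In this case $\nabla H(\Pi v)=2\Phi'(r^2)\Pi v-e$ lies in the plane of $e$ and $e^\perp$ and has a positive $e^\perp$-component. It is orthogonal to the tangent $re+\sqrt{1-r^2}\,e^\perp$, because $H$ vanishes along the curve. In both cases $v-\Pi v$ is a positive multiple of the unit normal $\nu:=\nabla H(\Pi v)/\|\nabla H(\Pi v)\|$, and
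\begin{equation}\label{normal}
\ip e\nu=-\sqrt{1-r^2}<0,\qquad \|e-\ip e\nu\nu\|=r=\|\Pi v\|.
\end{equation}

Now suppose that $p\notin K_e$, and let $\psi(v):=F(v)-\ip e{\Pi v}$. Then $\psi\ge0$ on $K_e$, while $\psi(p)=\ip e{p-\Pi p}<0$ by \eqref{normal}. So the lower semicontinuous function $\psi$ attains its minimum over $B$ at some $v\notin K_e$, with $F(v)<\infty$. Let $v_\epsilon:=J_{\epsilon\partial F}(v)$. Then $\|v_\epsilon\|\le\|v\|$, $v_\epsilon\ne v$ because $v\ne0$, and $v_\epsilon\to v$ as $\epsilon\downarrow0$. Applying \eqref{ebF} to $(v-v_\epsilon)/\epsilon\in\partial F(v_\epsilon)$ gives
\[
F(v)-F(v_\epsilon)\ge\|v-v_\epsilon\|^2/\epsilon\ge\|v_\epsilon\|\,\|v-v_\epsilon\|.
\]
For small $\epsilon$ we have $v_\epsilon\in B\setminus K_e$, so $H(\Pi v_\epsilon)=0=H(\Pi v)$. As $\Pi$ is nonexpansive, this implies $\ip\nu{\Pi v-\Pi v_\epsilon}=o(\|v-v_\epsilon\|)$. By \eqref{normal},
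\[
\ip e{\Pi v-\Pi v_\epsilon}\le(\|\Pi v\|+o(1))\,\|v-v_\epsilon\|.
\]
Hence $\psi(v)-\psi(v_\epsilon)\ge(\|v\|-\|\Pi v\|-o(1))\|v-v_\epsilon\|>0$ for small $\epsilon$, which contradicts the minimality of $v$.
\end{proof}

To state the factor, we introduce
\begin{gather*}
\gamma_1:=\frac{1+2\kappa t-(1-2\kappa^2)t^2}{1+\kappa t},\qquad \gamma_2:=\frac{1+2t}{1+t},\\
N(S):=t\bigl(2t\Phi(S)+2-\gamma\bigr)-2\Phi'(S)(t^2S+\gamma-1).
\end{gather*}
Lemma \ref{lem:phi} gives $1-t^2<\gamma_1<\gamma_2<2$, as well as
\begin{equation}\label{N}
\begin{gathered}
N(0)=(1+t)(\gamma_2-\gamma),\qquad \kappa N(1)=(1+\kappa t)(\gamma_1-\gamma),\\
N'(S)=-2\Phi''(S)(t^2S+\gamma-1).
\end{gathered}
\end{equation}
Thus $N$ is positive where $t^2S+\gamma\le1$ and strictly decreasing on the rest of $[0,1]$. In particular, for $\gamma_1<\gamma<\gamma_2$ it has a unique zero $S^*\in(0,1)$. We define
\begin{equation}\label{rho}
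\varrho(t,\gamma):=
\begin{cases}
\Bigl(1-\dfrac{\gamma}{t+1}\Bigr)^2, & \text{(i) } \gamma\le1-t^2,\\[3mm]
\dfrac{t^2+2\kappa(1-\gamma)t+(1-\gamma)^2}{t^2+2\kappa t+1}, & \text{(ii) } 1-t^2<\gamma\le\gamma_1,\\[3mm]
1-\dfrac{2\gamma\,\Phi'(S^*)}{t+2\Phi'(S^*)}, & \text{(iii) } \gamma_1<\gamma<\gamma_2,\\[3mm]
(\gamma-1)^2, & \text{(iv) } \gamma\ge\gamma_2.
\end{cases}
\end{equation}

\begin{theorem}\label{thm:one}
Let $\gamma\in(0,2)$, and let Assumptions \ref{as:lip} and \ref{as:k} hold. Then
\[
\|u^{k+1}\|^2\le\varrho(a/c_k,\gamma)\,\|u^k\|^2 .
\]
\end{theorem}
\begin{proof}
If $g_k=0$, then $u^k=u^{k+1}=0$. Otherwise, apply Lemma \ref{lem:key} with $z=\tilde z^k$ and $w=g_k$. We have $u^k=c_k\|g_k\|(tp+e)$ and $u^{k+1}=c_k\|g_k\|(tp+(1-\gamma)e)$. With $S:=\|p\|^2$ and $X:=\ip ep$, it follows that
\begin{equation}\label{ratio}
\frac{\|u^{k+1}\|^2}{\|u^k\|^2}=\frac{\|tp+(1-\gamma)e\|^2}{\|tp+e\|^2}=1-\frac{\gamma}{1+\omega(S,X)},
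\qquad\omega(S,X):=\frac{t^2S+\gamma-1}{2tX+2-\gamma}.
\end{equation}
The pair $(S,X)$ belongs to $\Omega:=\{0\le S\le1,\ \Phi(S)\le X\le\sqrt S\}$, on which $\omega>-1$. We show that the maximum of \eqref{ratio} over $\Omega$ equals $\varrho(t,\gamma)$. This amounts to maximizing $\omega$.

In case (i), the numerator of $\omega$ is at most $t^2+\gamma-1\le0$, and the denominator lies in $(0,2t+2-\gamma]$. So the maximum is attained at $(1,1)$.

In the other cases the maximum is positive, and is therefore attained with $X=\Phi(S)$. The derivative of $S\mapsto\omega(S,\Phi(S))$ has the sign of $N(S)$. By \eqref{N}, the maximizer is $S=1$ in case (ii), $S=S^*$ in case (iii), and $S=0$ in case (iv). In case (iii), $N(S^*)=0$ gives $\omega=t/(2\Phi'(S^*))$. Substitution in \eqref{ratio} yields \eqref{rho}.
\end{proof}

For $\gamma=1$, case (ii) applies exactly when $t\le\kappa/(1-2\kappa^2)$, and in particular when $c_k\ge a$. The bound then reads
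\begin{equation}\label{plain}
\|u^{k+1}\|^2\le\frac{a^2}{a^2+2\kappa ac_k+c_k^2}\,\|u^k\|^2 .
\end{equation}
For fixed $\gamma$ and large $t$, case (iii) applies. As $t\to\infty$ we have $N(S)/t^2\to2(\Phi(S)-S\Phi'(S))<0$ for each $S>0$. Hence $S^*\to0$, and
\begin{equation}\label{larget}
\varrho(t,\gamma)=1-\gamma/t+o(1/t).
\end{equation}

\begin{corollary}
For each $t>0$ there is a point $(x,y)$ of the curve \eqref{ode}, with $0<r<1$, such that $(1+tx)\sqrt{1-r^2}=tyr$. The unique minimizer of $\varrho(t,\cdot)$ is $\gamma^*:=1+tx\in(1,\gamma_2)$, and $\varrho(t,\gamma^*)=1-r^2$.
\end{corollary}
\begin{proof}
The point exists by the intermediate value theorem. It satisfies $(1+tx,ty)=\Lambda(x',y')$ for some $\Lambda>0$. Taking the inner product with $(x',y')$ gives $\Lambda=r+trr'$. Evaluating \eqref{ratio} at $(S,X)=(r^2,x)$, we get
\[
\varrho(t,\gamma)\ge\frac{(\gamma^*-\gamma)^2+t^2y^2}{\Lambda^2}=\frac{(\gamma^*-\gamma)^2}{\Lambda^2}+1-r^2 .
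\]
For $\gamma=\gamma^*$ we have $2tx+2-\gamma=\Lambda r$ and $t^2r^2+\gamma-1=\Lambda^2-\Lambda r=\Lambda trr'$, so $N(r^2)=0$. Since $\gamma^*>1$, the function $N$ is strictly decreasing on $[0,1]$, and \eqref{N} gives $\gamma_1<\gamma^*<\gamma_2$. Thus $S^*=r^2$, and equality holds above.
\end{proof}

\section{Asymptotic convergence factor}\label{sc:asym}
We now let $c_k\equiv c$ and define
\[
\varrho_\infty(t,\gamma):=\sup\ \limsup_{k\to\infty}\|u^k\|^{2/k}.
\]
The supremum is over all dimensions $n$, all $f$ satisfying Assumption \ref{as:lip} with $a/c=t$, and all $z^0$. Theorem \ref{thm:one} gives $\varrho_\infty\le\varrho$. To improve on this, we track function values along with distances.

\begin{theorem}\label{thm:asym}
Let $\gamma\in(0,2)$ and $c_k\equiv a/t$, and let Assumption \ref{as:lip} hold. Then $\|u^k\|^2=O((1-\lambda)^k)$, where
\[
\lambda:=\min\Bigl\{\gamma(2-\gamma),\ \frac{\sqrt2\,\gamma}{t+4}\Bigr\}.
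\]
In particular, the upper bound in \eqref{sandwich} holds.
\end{theorem}
\begin{proof}
We may assume that $a=1$, $c=1/t$, $z^*=0$ and $f(0)=0$. Put
\[
\sigma:=\gamma-1,\qquad h:=\gamma c,\qquad v_k:=\tilde z^k,\qquad d_k:=(g_{k+1}+\sigma g_k)/\gamma .
\]
Then $z^k=v_k+cg_k$, $z^{k+1}=z^k-hg_k$ and $v_k-v_{k+1}=hd_k$. Also $\lambda\le1-\sigma^2$, and $\lambda=\mu h$ with $0<\mu\le\sqrt2/(1+4c)$. Write $U_k:=\|z^k\|^2$, $G_k:=\|g_k\|^2$ and $f_k:=f(v_k)$. For a fixed, sufficiently large $k$, let
\[
\Delta:=g_k-g_{k+1},\qquad D:=\|d_k\|^2,\qquad m:=\ip{d_k}\Delta,\qquad P:=\ip{g_k}{v_k}.
\]
Monotonicity gives $m\ge0$, and convexity gives $P\ge f_k\ge0$. Expanding $g_k=d_k+\Delta/\gamma$, $g_{k+1}=d_k-\sigma\Delta/\gamma$ and $z^{k+1}=z^k-hg_k$, we obtain
\begin{align}
G_k-D&\ge2m/\gamma\ge0,\label{a1}\\
G_k-G_{k+1}&=(1-\sigma^2)(G_k-D)+2\sigma m,\label{a2}\\
f_k-f_{k+1}&\ge\ip{g_{k+1}}{hd_k}=hD-c\sigma m,\label{a3}\\
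U_k-U_{k+1}&=2hP+(1-\sigma^2)c^2G_k.\label{a4}
\end{align}
It suffices to find $\alpha,\beta>0$, independent of $k$, such that $V_k:=U_k+\alpha f_k+\beta G_k$ satisfies $V_k-V_{k+1}\ge\lambda V_k$. We treat the cases $\gamma\le1$ and $\gamma>1$ separately.

Let $\gamma\le1$, so that $\sigma\le0$. By \eqref{a1} and \eqref{a2},
\[
G_k-G_{k+1}\ge(1-\sigma^2+\sigma\gamma)(G_k-D)=\gamma(G_k-D).
\]
Take $\alpha=\sqrt2$ and $\beta=\sqrt2\,c$. From \eqref{a3}, \eqref{a4} and $(1-\sigma^2)c^2\ge hc$, we get
\[
V_k-V_{k+1}\ge2hP+h(\sqrt2+c)G_k .
\]
On the other hand, $\|v_k\|\le\|g_k\|$ gives $V_k\le\sqrt2P+\bigl((1+c)^2+\sqrt2\,c\bigr)G_k$. The claim follows, because $\mu\le\sqrt2/(1+4c)$ and
\[
(\sqrt2+c)(1+4c)-\sqrt2\bigl((1+c)^2+\sqrt2\,c\bigr)=(2\sqrt2-1)c+(4-\sqrt2)c^2>0 .
\]

Let $\gamma>1$. The subgradients may now oscillate, so we transfer Assumption \ref{as:lip} to their average $d_k$. We do so by the averaging and Br{\o}ndsted--Rockafellar argument known from enlargements of monotone operators \cite{BSS99}. Put
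\[
\bar v:=(v_{k+1}+\sigma v_k)/\gamma=v_k-cd_k,\qquad p:=J_{\partial f}(\bar v+d_k),\qquad w:=\bar v+d_k-p\in\partial f(p).
\]
By Remark \ref{rem}, $\|w\|\le\|\bar v+d_k\|\le\tau$ for large $k$, so $\|p\|\le\|w\|$. Monotonicity gives
\begin{align*}
0&\le\frac\sigma\gamma\ip{v_k-p}{g_k-w}+\frac1\gamma\ip{v_{k+1}-p}{g_{k+1}-w}\\
&=\ip{\bar v-p}{d_k-w}+\frac{\sigma}{\gamma^2}\ip{hd_k}\Delta=-\|\bar v-p\|^2+\frac{c\sigma m}\gamma .
\end{align*}
Hence $\|\bar v\|\le\|w\|+\|\bar v-p\|\le\|d_k\|+2\sqrt{c\sigma m/\gamma}$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{a5}
\|v_k\|^2\le\Bigl((1+c)\|d_k\|+2\sqrt{c\sigma m/\gamma}\Bigr)^2\le(1+2c)\Bigl((1+c)D+\frac{4\sigma m}\gamma\Bigr).
\end{equation}
Take $\alpha=2/\mu-2c>0$ and $\beta=\alpha c/2+2\mu c(1+2c)$. We use \eqref{a1}--\eqref{a4} together with $U_k=\|v_k\|^2+2cP+c^2G_k$, $f_k\le P$ and $1-\sigma^2\ge\lambda$, and then \eqref{a5}. This gives
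\begin{align*}
V_k-V_{k+1}-\lambda V_k
&\ge(2h-2c\lambda-\alpha\lambda)P+(\alpha h-\lambda\beta)D+(2\beta-\alpha c)\sigma m-\lambda\|v_k\|^2\\
&\ge h\bigl[\alpha-\mu\beta-\mu(1+c)(1+2c)\bigr]D,
\end{align*}
since the terms in $P$ and $m$ cancel by the choice of $\alpha$ and $\beta$. The bound on $\mu$ yields $\alpha\ge\sqrt2(1+4c)-2c$ and $\mu\beta\le c+4c/(1+4c)$. So the bracket, multiplied by $1+4c$, is at least
\[
\sqrt2(1+4c)^2-3c(1+4c)-4c-\sqrt2(1+c)(1+2c)=(5\sqrt2-7)c+(14\sqrt2-12)c^2,
\]
which is positive.
\end{proof}

\section{Sharpness of the bounds}\label{sc:sharp}
We first compare Theorem \ref{thm:one} with the earlier bounds. The factor \eqref{GY} is the maximum of \eqref{ratio} when the constraint $X\ge\Phi(S)$ is weakened to $X\ge0$. The growth inequality \eqref{QG}, in the limit $\alpha\to1/a$, corresponds to $X\ge S/2$. In case (i), the three bounds coincide, and the result is that of \cite{GY19}. In case (iv), our bound is smaller than \eqref{GY}, but it already follows from $X\ge S/2$. In cases (ii) and (iii), which cover $\gamma=1$ and $\gamma=\gamma^*$ for every $t$, the maximizer has $\omega>0$ and $X=\Phi(S)>S/2$. There our bound is strictly smaller than both of the others.

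In the examples below $a=1$ and $z^*=0$. They are built by convex interpolation, as is customary in performance estimation \cite{THG17}. The added difficulty is that Assumption \ref{as:lip} must hold at all points, and not only at the iterates. The following lemma takes care of this.

\begin{lemma}\label{lem:hull}
Let $\Gamma\subset\R^n\times\R$ be nonempty and compact. Suppose that every $(p,\xi)\in\Gamma$ with $p\ne0$ satisfies
\begin{equation}\label{slope}
\sup\Bigl\{\frac{\xi-\xi'}{\|p-p'\|}:\ (p',\xi')\in\Gamma,\ p'\ne p\Bigr\}\ge\|p\| .
\end{equation}
Then $f_\Gamma(z):=\inf\{\xi:(z,\xi)\in\operatorname{conv}\Gamma\}$ is closed, proper and convex, and it satisfies Assumption \ref{as:lip} with $z^*=0$, $a=1$ and any $\tau$. If an affine function with gradient $g$ lies below $\Gamma$ and its graph contains $(p,\xi)\in\Gamma$, then $g\in\partial f_\Gamma(p)$.
\end{lemma}
\begin{proof}
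Since $\operatorname{conv}\Gamma$ is compact, $f_\Gamma$ is closed, proper and convex, and has a minimizer. Let $w\in\partial f_\Gamma(z)$, and write $(z,f_\Gamma(z))$ as a convex combination of points of $\Gamma$ with positive weights. The affine function $f_\Gamma(z)+\ip w{\cdot-z}$ lies below $\Gamma$, so its graph contains all of these points. One of them, say $(p,\xi)$, has $\|p\|\ge\|z\|$. For every $(p',\xi')\in\Gamma$ we have $\xi-\xi'\le\ip w{p-p'}$. Hence $\|w\|\ge\|p\|\ge\|z\|$ by \eqref{slope}. In particular, $0$ is the only minimizer. The last assertion holds because an affine function below $\Gamma$ is also below $f_\Gamma$.
\end{proof}

\begin{example}[The one-step factor]\label{ex:one}
Let $n=2$, $e=(1,0)$ and $\Gamma=\{(p,p_1):p\in K_e\}$. Thus $f=f_\Gamma$ is the linear function $p_1$ restricted to $K_e$. We check \eqref{slope} at $p\ne0$. If $p_1=\Phi(\|p\|^2)$, then $p$ lies on the curve \eqref{ode} or on its mirror image, and moving backwards along it gives the slope $x'=\|p\|$. Otherwise $p_1>\Phi(\|p\|^2)>0$, so $p-\epsilon e\in K_e$ for small $\epsilon>0$, which gives the slope $1\ge\|p\|$.

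For every $p\in K_e$ we have $e\in\partial f(p)$, so $z^k=p+c_ke$ yields $\tilde z^k=p$. Hence every $(S,X)\in\Omega$ occurs in \eqref{ratio}. This single function therefore attains the bound of Theorem \ref{thm:one} for all $t$ and $\gamma$. It also shows that the set $K_e$ in Lemma \ref{lem:key} cannot be reduced.
\end{example}

\begin{example}[The asymptotic factor]\label{ex:large}
We prove the lower bound in \eqref{sandwich}. Let $c=1/t$, $\sigma=\gamma-1$ and $h=\gamma c$. For the indicator function of $\{0\}$ we have $z^{k+1}=-\sigma z^k$, so $\varrho_\infty\ge\sigma^2$. It remains to consider the case $q:=1-\sqrt2\,h>\sigma^2$. Put $\rho:=\sqrt q$. We construct a finite-dimensional problem for which $\|z^k\|^2=q^k\|z^0\|^2>0$ for all $k$.

\emph{Step 1: data in $\ell^2(\mathbb Z)$.} Let $(e_j)$ be the standard basis, and let $Qe_j:=e_{j+1}$. For $k\in\mathbb Z$, put $b_k:=\sqrt{1-q}\sum_{j\ge k}\rho^je_j$, so that $\ip{b_i}{b_k}=q^{\max\{i,k\}}$. With $\vartheta:=\max\{\sigma,0\}/\gamma$ and $E:=\vartheta+(1-\vartheta)q$, define
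\begin{gather*}
d_k:=\vartheta b_k+(1-\vartheta)b_{k+1},\qquad v_k:=h\sum_{j\ge k}d_j,\qquad f_k:=hE\sum_{j\ge k}q^j,\\
g_k:=b_k\quad\text{if }\gamma\ge1,\qquad g_k:=\gamma\sum_{i\le k}(1-\gamma)^{k-i}b_i\quad\text{if }\gamma<1 .
\end{gather*}
The last series converges because $|\sigma|<\rho$. We have $v_{k+1}=\rho Qv_k$, $g_{k+1}=\rho Qg_k$, $f_k=q^kf_0$ and
\begin{equation}\label{rec}
v_k-v_{k+1}=c(g_{k+1}+\sigma g_k).
\end{equation}
Also, $\ip{b_i}{d_j}\le Eq^j$, with equality if $i\le j$. Since $g_k$ is an average of vectors $b_i$ with $i\le k$, it follows that $\ip{g_k}{v_j}\le f_j$, with equality if $j=k$. Next,
\[
\Bigl\|h\sum_{j\ge k}b_j\Bigr\|^2=h^2q^k\sum_{i\ge0}(2i+1)q^i=\frac{h^2(1+q)}{(1-q)^2}\,q^k=\frac{1+q}2\,q^k<q^k .
\]
Convexity of the squared norm now gives $\|v_0\|^2<E$ and $\|d_0\|^2\le E$. Therefore
\begin{equation}\label{strict}
f_0-f_1=hE>\|v_0\|\,\|v_0-v_1\| .
\end{equation}

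\emph{Step 2: creating slack.} Let $\chi:=(1-\rho)/(c(\rho+\sigma))>0$, let $\epsilon>0$, and put $\eta:=\chi\epsilon^2/2$. Append one coordinate, on which $Q$ acts as the identity. Give it the value $\epsilon\rho^k$ in $v_k$ and $\chi\epsilon\rho^k$ in $g_k$, and add $\eta q^k$ to $f_k$. We keep the same notation for the new data. The relations up to and including \eqref{rec} are preserved. For small $\epsilon$, so is the inequality $f_0-f_1>\|v_0\|\|v_0-v_1\|$ from \eqref{strict}. Since $2\rho^{j+k}\le q^j+q^k$, we now have
\begin{equation}\label{interp}
\ip{g_k}{v_j}-\eta q^k\le f_j,\qquad\text{with equality if } j=k .
\end{equation}

\emph{Step 3: reduction to finite dimension.} We use a device similar to the finite unitary dilations of Egerv\'ary \cite{Ege54}. Choose an integer $M\ge1$ with $\rho^M\|g_0\|\|v_0\|\le\min\{f_0,\eta\}$. Let $\mathcal H$ be the span of $v_j,g_j$ for $0\le j\le M$. The operator $Q$ maps the span of those with $j<M$ isometrically into $\mathcal H$. Extend this restriction to an orthogonal map $\hat Q$ of $\mathcal H$, and put
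\[
\hat v_k:=(\rho\hat Q)^kv_0,\qquad \hat g_k:=(\rho\hat Q)^kg_0\qquad(k\ge0).
\]
These vectors equal $v_k$ and $g_k$ for $k\le M$. They satisfy \eqref{rec} for $k=0$, and hence for all $k\ge0$. They also satisfy \eqref{interp}. Indeed, let $i=\min\{j,k\}$. If $|j-k|\le M$, then $\ip{\hat g_k}{\hat v_j}=q^i\ip{g_{k-i}}{v_{j-i}}=\ip{g_k}{v_j}$. Otherwise,
\[
\ip{\hat g_k}{\hat v_j}\le q^i\rho^M\|g_0\|\|v_0\|\le f_0q^j+\eta q^k .
\]

Let $\Gamma:=\{(\hat v_k,f_k):k\ge0\}\cup\{(0,0)\}$. By scaling, $f_k-f_{k+1}>\|\hat v_k\|\|\hat v_k-\hat v_{k+1}\|$, so \eqref{slope} holds. By \eqref{interp} and Lemma \ref{lem:hull}, $\hat g_k\in\partial f_\Gamma(\hat v_k)$. In view of \eqref{rec}, the points $z^k:=\hat v_k+c\hat g_k=(\rho\hat Q)^kz^0$ are the iterates of \eqref{ppa} for $f_\Gamma$. Finally, $z^0\ne0$ because $\ip{g_0}{z^0}\ge f_0+\eta>0$. Hence $\varrho_\infty\ge q$.
\end{example}

\begin{example}[Large proximal parameters]\label{ex:small}
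We show that
\begin{equation}\label{smallt}
\varrho_\infty(t,1)=\frac{t^2}{t^2+2(\kappa+o(1))t+1}\qquad\text{as } t\to0 .
\end{equation}
The upper bound follows from \eqref{plain}. For the lower bound, let $t\le1/4$, $c=1/t$ and $\delta=2t$, and identify $\R^2$ with $\mathbb C$. Let $A$ be the arc \eqref{ode} from $\delta$ to its endpoint $v$ on the unit circle. Put $\ell(z):=\operatorname{Re}z-t$, so that $\ell\ge t$ on $A$. Define
\[
\zeta:=\frac{v}{v+c},\qquad\Gamma:=\{(\zeta^kz,|\zeta|^{2k}\ell(z)):z\in A,\ k\ge0\}\cup\{(0,0)\}.
\]
Then $|\zeta|^2=t^2/(t^2+2\kappa_\delta t+1)\le t^2$. By scaling, it suffices to check \eqref{slope} for $k=0$. At $z\ne\delta$, moving backwards along $A$ gives the slope $|z|$. At $z=\delta$, comparison with $(0,0)$ gives the slope $1/2\ge\delta$.

The affine function $\ip{\zeta^j}\cdot-t|\zeta|^{2j}$ is negative at $0$. At $\zeta^kz$, with $z\in A$, its value is
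\[
|\zeta|^{2k}\bigl(\ip{\zeta^{j-k}}z-t|\zeta|^{2(j-k)}\bigr).
\]
The expression in parentheses equals $\ell(z)$ if $j=k$. Since $|\zeta|\le t$ and $|z|\le1$, it is at most $t$ if $j>k$ and at most $0$ if $j<k$. Lemma \ref{lem:hull} thus gives $\zeta^j\in\partial f_\Gamma(\zeta^jv)$. As $\zeta^kv=\zeta^{k+1}v+c\zeta^{k+1}$, the points $z^k=\zeta^kv$ are the iterates of PPA, and $\varrho_\infty(t,1)\ge|\zeta|^2$.

It remains to show that $\limsup_{\delta\to0}\kappa_\delta\le\kappa$. Let $y_\delta$ be the second component of the solution of \eqref{ode}. For each $s<L$, continuous dependence on the initial point gives $1-\kappa_\delta^2\ge y_\delta(s)^2\to y_0(s)^2$ as $\delta\to0$. Letting $s\to L$ proves the claim, and with it \eqref{smallt}.
\end{example}

Table \ref{tab} summarizes the ill-conditioned regime. Its last row is obtained by diagonalizing the Hessian.

\begin{table}[h]
\centering
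\begin{tabular}{lcc}
\hline
Problem class & $1-{}$one-step factor & $1-{}$asymptotic factor\\
\hline
maximal monotone operators \cite{GY19} & $\gamma(2-\gamma)/t^2$ & $\gamma(2-\gamma)/t^2$\\
convex functions, \eqref{larget} and \eqref{sandwich} & $\gamma/t$ & $\sqrt2\,\gamma/t$\\
convex quadratic functions & $2\gamma/t$ & $2\gamma/t$\\
\hline
\end{tabular}
\caption{Leading terms in the worst case as $t=a/c\to\infty$, with $\gamma$ fixed.}\label{tab}
\end{table}

\section{Concluding remarks}\label{sc:end}
Restricting Rockafellar's setting to subdifferentials changes the worst case of the relaxed PPA in two ways. For a single step, the rotation is replaced by a linear function on a planar convex set, whose boundary determines the optimal factor for all parameters. Over many steps this worst case cannot be sustained when $a/c$ is large. Reducing the distance by a factor $\epsilon$ then takes, for fixed $\gamma$ and in the worst case as $\epsilon\to0$, about $\sqrt2\,(a/\gamma c)\log(1/\epsilon)$ iterations. The upper bounds apply in particular to the multipliers of the augmented Lagrangian method, whenever the negative dual function satisfies Assumption \ref{as:lip}.

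The exact value of $\varrho_\infty$ for general intermediate $t$ remains open, as does its counterpart in a fixed dimension, since the dimension in Example \ref{ex:large} depends on $t$ and $\gamma$. The proof of Lemma \ref{lem:key} uses the uniqueness of the minimizer, and we make no claim about the optimal factor for larger solution sets.

\end{document}
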